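# Multidimensional Bisection: The Best Case and the Cost of Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how few evaluations multidimensional bisection can use on a favourable Lipschitz function of $n$ variables. We study the plain algorithm, which has neither complete nor spherical reduction and never compares one simplex with another. For $n=2,3$ there are functions on which it reaches variation $\varepsilon$ in $O(\log(1/\varepsilon))$ evaluations. For $n\ge4$ every function costs a positive power of $1/\varepsilon$. The least exponent is $n\log n-n+o(n)$, so in high dimensions the algorithm is asymptotically slower than a uniform grid on every function. If coincident simplexes are merged, the lower bounds persist for a generic function. Extending them to all functions, in all large dimensions, would show that Salem numbers do not accumulate at 1.

**Key words.** Bisection, global optimisation, best case complexity, overlapping simplexes, Salem numbers.

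**Mathematics Subject Classifications.** 90C26, 65K05, 11R06.

## 1. Introduction

Wood's multidimensional bisection [10, 11] brackets the global minima of a Lipschitz function in a union of overlapping simplexes. Its convergence is linear when counted in iterations which reduce every simplex, but such an iteration may need many evaluations. Zhang, Wood and Baritompa [12] tested the algorithm numerically and found it most effective at sharp minima. This suggests a question about the best case: "Is there any function on which it converges, evaluation by evaluation, at the speed of bisection?"

The earlier bounds known to us do not decide this. Instance-dependent bounds for certified Lipschitz optimisation [1, 3, 13] describe the best algorithms, whose cost lies between order $\log(1/\varepsilon)$ at a sharp minimum and order $\varepsilon^{-n}$ on a constant. Overlapping refinement of a regular simplex was studied in [7], in the worst case. Closest in method is the work of Sidorov [9] and of Feng and Sidorov [5], who count the addresses of a point under a fixed family of overlapping similarities. Here the contraction changes at every step, at the discretion of the function.

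In §2 we express the algorithm as a subtraction process on $n+1$ numbers. In §3 we show that for the plain algorithm the answer is yes if $n=2,3$ and no if $n\ge4$. In §4 we find its best case exponent up to $o(n)$. In §5 we ask "What changes when simplexes are compared?" The longest construction is deferred to the Appendix.

## 2. A Review of the Algorithm

### 2.1. AN INFORMAL REVIEW

An evaluation over the apex of a simplex replaces it by at most $n+1$ smaller simplexes. These overlap, so several may contain the global minimum, and each is then pursued separately.

By the *plain algorithm* we mean Algorithm 2.1 of [12], without complete or spherical reduction, and with the system held as a list. Each reduction costs one evaluation, and no search is made for duplicates. The definitions in [12] can also be read as merging identical simplexes; that reading is treated in §5.

### 2.2. A FORMAL REVIEW

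Let $n\ge2$ and $m=n+1$. Scale $f$ so that the Lipschitz constant supplied to the algorithm is 1. Let $u_1,\dots,u_m$ be unit vectors in $R^n$ with $\sum u_k=0$ and $u_j\cdot u_k=-1/n$ for $j\ne k$. The domain is
$$H=\Big\{c+r\sum\xi_ku_k:0\le\xi_k\le1\Big\},\qquad r>0,$$
with dual vertices $v_k=c-ru_k$. We use the following facts from [12, §2 and Appendix 1].

Each simplex is a cap of a translate of the cone $\nabla=\mathrm{pos}\{(u_k,1)\}$. The initial simplex has apex
$$\Big(c+\frac1m\sum f(v_k)u_k,\ \ \frac1m\sum f(v_k)-nr\Big).$$
Reducing a simplex with apex $(x,y)$ gives *children* with apexes
$$(x+tu_k,\ y+t),\qquad k=1,\dots,m,\qquad t=\frac{f(x)-y}{m}.$$
We call $t$ the *step*. All tops lie at the height of the least evaluation so far, and a simplex is discarded only if its apex is above that height. The *variation* is the distance from the tops to the lowest apex. The *deepest point rule* always reduces a simplex with lowest apex.

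As in [12, Assumption 2.1], we suppose that the minimum $\alpha$ of $f$ over the projection $C_0$ of the initial simplex is attained at a point $x^*\in H$. Such a pair $(f,H)$ is a *problem*. Let $N(\varepsilon)$ be the number of reductions made before the variation is first at most $\varepsilon$.

The formula for children assigns an apex $(x,y)$ to every word in the letters $1,\dots,m$. The empty word, or *root*, gives the initial apex. Define the *coordinates* $a\in R^m$ of a word by
$$(x^*,\alpha)-(x,y)=\sum a_k(u_k,1).$$
These are essentially Baritompa's dual coordinates [2], measured from the minimum. The *depth* is $d=\sum a_k=\alpha-y$, and we put $\rho=\|x^*-x\|$. Then
$$ma_k=d+n\,u_k\cdot(x^*-x),\qquad n\rho^2=m\|a\|^2-d^2.\tag{1}$$
Appending the letter $k$ subtracts $t$ from $a_k$ and leaves the other coordinates alone. We say that it *hits* coordinate $k$. A child is *greedy* if a largest coordinate is hit.

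A word is *live* if it and all its prefixes have positive depth. For a live word $x\in C_0$, so $0\le f(x)-\alpha\le\rho$. That is,
$$d\le mt\le d+\rho.\tag{2}$$
Our lower bounds rest almost entirely on (2).

**LEMMA 2.1.** *Suppose that $a$ and $t$ satisfy (2). Then*

(i) $\big(\sum(t-a_k)\big)^2\le\sum(t-a_k)^2$;

(ii) $\max a_k\ge t$;

(iii) *if $a\ge0$, then $\rho\le d$, $t\le2d/m$ and $D\le2E+t$, where $D=\sum(t-a_k)^+$ and $E=\sum(a_k-t)^+$.*

*Proof.* Put $g=mt-d=\sum(t-a_k)$. Since $x-x^*=\sum(t-a_k)u_k$, we have $n\rho^2=m\sum(t-a_k)^2-g^2$. Now $g^2\le\rho^2$ gives (i). With $A=\max a_k$, the identity $x-x^*=\sum(A-a_k)u_k$ gives $\rho\le mA-d$, and so (ii). If $a\ge0$, then $\rho=\|\sum a_ku_k\|\le d$, whence $t\le 2d/m$. Also (i) gives $(D-E)^2\le tD+E^2$, which completes (iii). ∎

**LEMMA 2.2.** *The root has $a\ge0$ and $d>0$. If $n\ge3$, at least two of its coordinates are positive. If $x^*=c+r\sum\xi_ku_k$ with $\xi\in[0,1]^m$, and $\bar\xi$ is the mean of the $\xi_k$, then*
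$$a_k/r=1+\xi_k-\bar\xi+O(n^{-1/2}),$$
*with an absolute constant.*

*Proof.* By (1) and the formula for the initial apex,
$$ma_k=n\,u_k\cdot(x^*-v_k)-(f(v_k)-\alpha).$$
Write $x^*-v_k=-\sum_{j\ne k}c_ju_j$, where $c_j=r(1+\xi_k-\xi_j)\in[0,2r]$. The first term above equals $\sum c_j$, and $0\le f(v_k)-\alpha\le(\sum c_j^2)^{1/2}$. This gives the estimate. It also gives $a_k\ge0$, strictly so when two of the $c_j$ are positive. That happens if $\xi_k$ is the largest entry of $\xi$ or, when $n\ge3$, the second largest. ∎

Let $Z(\varepsilon)$ be the number of live words of depth greater than $\varepsilon$.

**LEMMA 2.3.** *Every selection rule has $N(\varepsilon)\ge Z(\varepsilon)$. The deepest point rule has $N(\varepsilon)\le1+Z(\varepsilon/4)$.*

*Proof.* The tops are never below $\alpha$. So the simplex of a live word is created when its parent is reduced, and stays until it is itself reduced. While it stays, the variation is at least its depth. The first claim follows by induction on length.

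By Lemma 2.1(ii), after the first reduction the system always contains a simplex with $a\ge0$ whose parent has been reduced. Let $\Delta$ be the greatest depth in the system. By Lemma 2.1(iii) the parent had depth at most $3\Delta$, and its evaluation exceeded $\alpha$ by at most $3\Delta$. Hence the variation is at most $4\Delta$, which gives the second claim. ∎

We call the minimum *sharp* if $f(x)-\alpha\ge\kappa\|x-x^*\|$ on $C_0$, for some $\kappa>0$.

**LEMMA 2.4.** *Let the minimum be sharp. If a live word of depth $d$ has a coordinate at most $-\theta d$, where $\theta>0$, then the number of its live descendants is bounded in terms of $n$, $\kappa$ and $\theta$.*

*Proof.* By (1), the word and its live descendants have $\rho\ge\theta d$, and so have steps at least $\kappa\theta d/m$. They therefore extend over at most $m/(\kappa\theta)$ further generations. ∎

## 3. The Critical Dimension

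**THEOREM 3.1.** *Consider the plain algorithm.*

(i) *If $n\ge4$, there is a $\gamma>0$, depending only on $n$, with the following property. For every problem there is a $C>0$ such that $N(\varepsilon)\ge C\varepsilon^{-\gamma}$ for all small $\varepsilon$ and every selection rule.*

(ii) *If $n=2$ or $3$, there is a problem on which the deepest point rule has $N(\varepsilon)=O(\log(1/\varepsilon))$.*

For (i) we show that no function can keep the minimum out of the overlap for long. Write $a_{(2)}$ for the second largest coordinate. A *greedy run* is an infinite sequence of non-negative vectors, each obtained from the one before by subtracting from a largest coordinate some $t$ satisfying (2). Along such a run the depth tends to zero.

**LEMMA 3.2.** *If $n\ge4$, every greedy run which starts with $a_{(2)}>0$ has a step with $t<a_{(2)}$.*

*Proof.* Suppose that $t\ge a_{(2)}$ throughout. At any given step, order the coordinates as $a_1\ge\dots\ge a_m$. Put $z=a_1-t\ge0$, and $b_i=t-a_i\ge0$ for $i\ge2$.

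Let $F=e_2/e_1$ be the quotient of the elementary symmetric functions, with $F(0)=0$. On non-negative vectors $F$ is homogeneous of degree one, and differentiation shows that it is non-decreasing in each variable. Lemma 2.1(i) says that $e_2(b)\le z\,e_1(b)$. Therefore
$$z\ge F(b)\ge F(b_3,b_4,b_5)\ge b_3\ge a_2-a_3.\tag{3}$$

Call the step a *switch* if $z\le a_2$. Other steps leave $a_{(2)}$ unchanged, so a switch must occur. After a switch, the largest coordinate is $a_2$ and the next is $\max(z,a_3)$, which is at least $a_2/2$ by (3). The following step subtracts at least this second value from the first, so it too is a switch. We may thus assume that every step is a switch.

We obtain incompatible bounds on the rate of decay. Firstly, Lemma 2.1(iii) gives $mt-d=D-z\le z+t\le2t$. Hence $t\le d/(n-1)\le d/3$, and the depth $d_L$ after $L$ steps satisfies
$$d_L\ge(2/3)^Ld_0.\tag{4}$$

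Secondly, let $A_j$ be the largest coordinate at step $j$, and let $p_j=A_j-A_{j+1}$. At step $j$ we have $p_j=a_1-a_2\ge z$. Also $a_i\le A_{j+i-1}$, since one of the $i$ largest coordinates is untouched by the next $i-1$ steps. So $b_i\ge A_{j+1}-A_{j+i-1}$, and (3) gives
$$p_j\ge F(p_{j+1},\ p_{j+1}+p_{j+2},\ p_{j+1}+p_{j+2}+p_{j+3})\ge p_{j+1}.$$
At $q=2/3$,
$$F(q,\ q+q^2,\ q+q^2+q^3)=\frac{F(18,30,38)}{27}=\frac{2364}{2322}>1.$$
Fix $q<2/3$ for which the left side is still at least 1. For $L\ge2$, the inequality $p_j\ge p_Lq^{\,j-L+2}$ holds for $j=L,L-1,L-2$ by monotonicity, and for smaller $j$ by backward induction. Thus $p_L\le p_0q^{L-2}$. It follows that $d_L\le mA_L=m\sum_{j\ge L}p_j=O(q^L)$, contradicting (4). ∎

*Proof of Theorem 3.1(i).* We use a branching argument of the kind found in [5, 9]. Call $a\ge0$ *balanced* if $a_{(2)}\ge d/(2m)>0$.

There is a $\delta\in(0,1)$, depending only on $n$, such that every greedy run from a balanced vector of depth 1 has a step with $a_{(2)}-t\ge\delta$. Otherwise, take a violating run for each $\delta=1/j$. A diagonal subsequence converges to a greedy run which contradicts Lemma 3.2.

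By homogeneity, a balanced word of depth $d$ therefore leads to a word with two children, each having $a\ge0$ and $a_{(2)}\ge\delta d$.

Now take any unbalanced word with $a\ge0$ and $a_{(2)}>0$, of depth $d'$. A greedy step leaves the coordinate it hits with value at least
$$d'\Big(1-\frac n{2m}-\frac2m\Big)\ge\frac{d'}{2m}>a_{(2)}.$$
So greedy steps preserve $a_{(2)}$ until a balanced word is reached, and that word has depth at least $a_{(2)}$.

Hence each balanced word of depth $d$ has two balanced descendants of depth at least $\delta d$, neither descended from the other. By Lemma 2.2 the root leads to a balanced word. Lemma 2.3 completes the proof, with $\gamma=\log2/\log(1/\delta)$. ∎

*Proof of Theorem 3.1(ii).* We use the vector $a=(1,q,\dots,q^n)$, which for $n=2$ is the periodic point of [9, Theorem 4.1]. Put $t=1-q^m$, $g=mt-d$ and $r=(d+g)/n$, with the following values.

| $n$ | $q$ | $d$ | $t$ | $g$ | $\rho$ | $r$ |
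|---|---|---|---|---|---|---|
| 2 | 0.6 | 1.96 | 0.784 | 0.392 | 0.56 | 1.176 |
| 3 | 0.7 | 2.533 | 0.7599 | 0.5066 | 0.570… | 1.0132 |

Take $c=0$, $x^*=\sum a_ku_k$ and
$$f(x)=\min\{(g/\rho)\|x-x^*\|,\ g\}.$$
Since $g<\rho$, this function has Lipschitz constant below 1. Its minimum is sharp, and $x^*\in H$ because $1-q^n\le r$.

In both cases $u_k\cdot x^*\ge(mq^n-d)/n\ge-r/2$. Hence $\|v_k-x^*\|\ge\rho$ and $f(v_k)=g$. The root therefore has apex $(0,-d)$, coordinates $a$ and step $t$.

The greedy child has as coordinates a permutation of $qa$. Each other child has a coordinate at most $q-t<0$. The same pattern repeats at scales $q,q^2,\dots$. By Lemma 2.4 each side branch holds a bounded number of live words. So $Z(\varepsilon)=O(\log(1/\varepsilon))$, and Lemma 2.3 applies. ∎

## 4. The Best Case Exponent

The *exponent* of a problem is
$$\liminf_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)},$$
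for the plain algorithm with the deepest point rule. By Lemma 2.3 no other rule gives a smaller value. Let $\gamma_n$ be the infimum of the exponent over all problems in $R^n$.

The worst case is immediate from Wood's contraction factor [11]. Each step multiplies the depth of a live word by at most $n/m$, with equality when $f$ is constant. So the largest exponent is
$$s_n=\frac{\log(n+1)}{\log(1+1/n)}=n\log n+O(\log n).$$

**THEOREM 4.1.** *As $n\to\infty$,*
$$n\log n-n-O\Big(\frac{n\log\log n}{\log n}\Big)\le\gamma_n\le s_n-n.$$
*In particular $\gamma_n=n\log n-n+o(n)$.*

A uniform grid certifies accuracy $\varepsilon$ in $O(\varepsilon^{-n})$ evaluations. For large $n$ it therefore beats the plain algorithm on every problem, once $\varepsilon$ is small.

The lower bound is proved in the Appendix. The upper bound holds for every $n\ge2$. It follows from the next result on taking $f(x)=\lambda\|x\|$ and letting $\lambda\to0$.

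**THEOREM 4.2.** *Let $f$ have Lipschitz constant $\lambda\le1$. Suppose that on each bounded set $f(x)-f(x^*)\ge\kappa\|x-x^*\|$ for some $\kappa>0$. Then for almost every $(c,r)$ with $x^*\in H$, the exponent is at most $s_n-n+2\lambda$.*

*Proof.* Confine $(c,r)$ to a bounded set. Then $\kappa$ can be fixed, and the root depths are bounded.

Regard the step as a function of $a$,
$$t(a)=\frac1m\Big(\sum a_j+f\Big(x^*-\sum a_ju_j\Big)-\alpha\Big).$$
The map $a\mapsto a-t(a)e_k$, where $e_k$ is the $k$th unit vector, alters only $a_k$. It is increasing in $a_k$, with difference quotients at least $(n-\lambda)/m$. By Fubini's theorem, taking a preimage under it multiplies volume by at most $m/(n-\lambda)$.

The root satisfies $ma_k=n(r-u_k\cdot c)-f(c-ru_k)+\text{const}$. Change $(c,r)$ by a vector of length $h$. Since $\sum u_ku_k^T=(m/n)I$, the vector of first terms changes by at least $\sqrt{nm}\,h$, and the vector of second terms by at most $\sqrt m\,h$. So the map from $(c,r)$ to the root has a Lipschitz inverse.

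If a word of length $L$ has a live child, then $\kappa\rho\le f(x)-\alpha<nd$ and $d=O((n/m)^L)$. By (1), its coordinates lie in a fixed ball of volume $O((n/m)^{mL})$. Summing over the $m^L$ words, the integral over $(c,r)$ of the number of live words of length $L+1$ is $O(\Gamma^L)$, where
$$\Gamma=m\cdot\frac m{n-\lambda}\Big(\frac nm\Big)^m=m\Big(\frac nm\Big)^n\frac n{n-\lambda}>1.$$
By the Borel–Cantelli lemma this number is $O(L^2\Gamma^L)$ almost everywhere.

Words counted by $Z(\varepsilon)$ have length at most $\log(1/\varepsilon)/\log(m/n)+O(1)$. So the exponent is at most
$$\frac{\log\Gamma}{\log(m/n)}=s_n-n+\frac{\log(n/(n-\lambda))}{\log(m/n)}.$$
The last term is convex in $\lambda$ and vanishes at $0$. At $\lambda=1$ it is at most 2, since $n/(n-1)\le(m/n)^2$. ∎

REMARKS. (i) For the best algorithms, the exponents of a constant and of a sharp minimum differ by $n$. For the plain algorithm the worst and best exponents differ by $n+o(n)$. In this sense overlap adds about $n\log n-n$ at both ends of the range.

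(ii) We have not determined $\gamma_4$, nor the least $n$ with $\gamma_n>n$. The upper bound shows that the latter is at least 6.

## 5. Comparisons Between Simplexes

### 5.1. MERGING

The mildest comparison is to merge simplexes with equal apexes. Typically it achieves nothing.

**PROPOSITION 5.1.** *Fix $H$, and give the functions with Lipschitz constant at most 1 the topology of locally uniform convergence. For a residual set of $f$, distinct words have distinct evaluation points. For problems with such $f$, the lower bounds of Theorems 3.1 and 4.1 hold even if simplexes are merged and function values are stored.*

*Proof.* Consider the condition that the $v_k$, and the points $x$ of all words of length at most $L$, are distinct. It is open. It holds for $L=0$, since the root could lie over $v_k$ only if $f(v_j)-f(v_k)=mr>2r$ for $j\ne k$.

For density, first shrink $f$ slightly, so that its Lipschitz constant is below 1, and then use induction on $L$. Small bumps at the points of length $L$ vary the steps there independently, and leave the apexes of length at most $L$ fixed. Each coincidence involving a point of length $L+1$ is a proper affine condition on these steps, so all can be avoided. The intersection over $L$ is the required set. ∎

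For special functions, merging matters a great deal. Recall that Pisot and Salem numbers are the real algebraic integers $\beta>1$ whose other conjugates lie in the closed unit disc. For a Pisot number they lie in the open disc.

**THEOREM 5.2.** *Suppose that the interval $\big(1+\frac1n,\ 1+\frac1{n-1}\big]$ contains a Pisot or Salem number $\beta$. Then there is a problem in $R^n$, with $f$ convex, on which the deepest point rule with merging has $N(\varepsilon)=O(\log^B(1/\varepsilon))$ for some $B$. In the Pisot case we may take $B=1$.*

*Proof.* Put $q=1/\beta$ and $\sigma=n(m(1-q)-1)$, so that $0<\sigma\le1$. Take any $H$, let $x^*=v_m$, and define
$$f(x)=\sigma\max\Big\{u_m\cdot(x-x^*),\ \frac{\|x-x^*\|}{2n}\Big\}.$$
The minimum is sharp. By the proof of Lemma 2.2, the root $a^0$ has $a^0_m=0$.

Call a live word *regular* if it and all its prefixes have $a_m=0$ and $\rho\le2d$. The root is regular. For a regular word, (1) gives $f(x)=\sigma d/n$, so that $t=(1-q)d$. A regular word of length $L$ thus has depth $d_0q^L$ and
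$$a_k=a_k^0-(1-q)d_0\,q^{L-1}P_k(\beta),$$
where $P_k$ has degree below $L$ and coefficients in $\{0,1\}$. By (1), $|a_k|\le2d$. So, for given $k$ and $L$, the value $P_k(\beta)$ lies in an interval of bounded length.

We now use Garsia's separation argument [6]. A non-zero difference of two such values is an algebraic integer whose other conjugates have modulus at most $L$. Its norm is at least 1 in modulus, so its own modulus is at least $L^{1-\deg\beta}$. In the Pisot case the conjugates are bounded, and the lower bound is a constant. Hence the regular words of length $L$ have $O(L^{n(\deg\beta-1)})$ distinct apexes, or $O(1)$ in the Pisot case.

A live, irregular child of a regular word has either $a_m\le-d/m$ or $\rho>2d$. In the second case $\sum|a_k|>2d$, so some coordinate is at most $-d/(2m)$. By Lemma 2.4, each regular apex contributes a bounded number of further live apexes. The number of distinct live apexes of depth above $\varepsilon/4$ therefore obeys the stated bound.

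Children are shallower than their parents. So, with merging, the deepest point rule reduces each apex at most once, and the proof of Lemma 2.3 applies. ∎

The Pisot number $1.3247\ldots$ serves for $n=4$. The Salem numbers $1.2163\ldots$ and $1.1762\ldots$ (see [4]) serve for $n=5$ and $n=6$. In these dimensions Theorem 3.1(i) is false for the merged algorithm.

The intervals in Theorem 5.2 cover $(1,2]$. Consequently, *if Theorem 3.1(i) holds with merging for all large $n$, then Salem numbers are bounded away from 1.* That conclusion is a special case of Lehmer's conjecture, and is an open problem [8].

### 5.2. COMPLETE REDUCTION

Complete reduction [12, §3] withdraws each removal cone from every simplex. For contrast we record its cost. The argument is the standard packing argument for Piyavskii–Shubert methods; compare [3].

**PROPOSITION 5.3.** *With complete reduction and the deepest point rule, $N(\varepsilon)=O(\varepsilon^{-n})$ for every problem. If the minimum is sharp, then $N(\varepsilon)=O(\log(1/\varepsilon))$.*

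*Proof.* Let $x_1,x_2,\dots$ be the points evaluated while the variation exceeds $\varepsilon$. Let $d_j\ge0$ be the corresponding depths, and put $g_j=f(x_j)-\alpha$.

For $i<j$ we have $g_i+d_j>\varepsilon$. The $j$th apex is not interior to the $i$th removal cone, and $\nabla$ contains $\{y\ge n\|x\|\}$. So $n\|x_i-x_j\|\ge g_i+d_j$. Since $g_j\le g_i+\|x_i-x_j\|$, it follows that
$$\|x_i-x_j\|\ge\max(\varepsilon,g_i,g_j)/m.$$
This proves the first claim. At a sharp minimum it leaves a bounded number of points within $\varepsilon$ of $x^*$, and a bounded number in each dyadic shell about $x^*$ beyond that. ∎

REMARKS. (i) On the test function Mladineo(4, 3), Table I of [12] gives relative variations of 0.3755 without complete reduction and 0.2997 with it, after 100 evaluations. This modest difference conceals a large asymptotic one. The plain algorithm needs a power of $1/\varepsilon$ evaluations, while complete reduction needs $O(\log(1/\varepsilon))$.

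(ii) Our lower bounds do not cover spherical reduction, or the deletion of simplexes contained in others.

## Appendix: The Lower Bound in Theorem 4.1

We construct many live words by planning most letters in advance. Two carefully placed letters per cycle correct a coordinate, and a small pool of coordinates absorbs the letters left over.

### A.1. CONVENTIONS

Let $m$ be large. Unless stated otherwise, implied constants are absolute. Put
$$\ell=\log m,\quad\Lambda=\lfloor\ell/4\rfloor,\quad Q=\lfloor\Lambda/500\rfloor,\quad J=\lceil2\log\Lambda\rceil,\quad R=\lfloor m/\ell^2\rfloor,\quad\delta=\ell^6/\sqrt n.$$
Positions in a word are *slots*. After a short prefix, described in A.3, they are grouped into *epochs* of $m$ slots. Every $Q$th slot is a *service* slot, and the rest are *ordinary*.

Write $\mu=d/m$. Our words will satisfy
$$d>0,\qquad\max|a_k|\le\ell^6\mu.\tag{5}$$
This is verified by induction along the word: each estimate below uses (5) only up to the slot concerned.

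Under (5), equations (1) and (2) give $\rho\le\delta d$ and $\mu\le t\le(1+\delta)\mu$. Each slot then multiplies $\mu$ by $1-(1+O(\delta))/m$. So if $\mu=\mu_0$ at some slot, then $\sigma m$ slots later, for $\sigma\le\Lambda$,
$$t\ \text{and}\ \mu\ \text{both equal}\ \mu_0e^{-\sigma}(1+O(\Lambda\delta)).\tag{6}$$
Steps never increase along a live word, because $f(x+tu_k)\le f(x)+t$.

### A.2. WORKERS

Initially all coordinates belong to the *pool*. At the start of each of the first $m-R$ epochs, a largest pool coordinate leaves it and becomes a *worker*. From then on it passes through consecutive *cycles* of $\Lambda$ epochs. When there are $\nu$ workers, at most $\nu/\Lambda+1$ are in any given epoch of their cycles.

A *timetable*, chosen in A.4 and empty until then, gives certain ordinary slots to workers. A worker receives none in the first $J$ epochs of a cycle, and at most $\Lambda$ in any epoch.

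Suppose that a worker begins a cycle with value $b\mu_0$, where $\mu_0$ is the current $\mu$. For an established worker we shall have $b\in[\frac12,1]$. For a new worker we shall have $b\in[\frac12,\ell^6]$. In that case we give it the first $\lfloor b-\frac12\rfloor$ slots not already booked, and reduce $b$ by this integer. Thus $b\in[\frac12,\frac32)$.

Measure the time $\sigma$ in epochs from the start of the cycle. Let $S$ be the sum of $e^{-\sigma}$ over the worker's timetable slots in this cycle. Then $S\le2\Lambda e^{-J}\le2/\Lambda$, so
$$B=b-S-\tfrac34e^{-\Lambda}\in[0.4,\,1.5].$$
The worker now *books* two distinct, unbooked service slots, at times satisfying
$$e^{-\sigma_1}\in[0.4B,\,0.6B],\qquad|e^{-\sigma_1}+e^{-\sigma_2}-B|\le\tfrac18e^{-\Lambda}.$$
Both values $e^{-\sigma_i}$ lie in $[0.15,0.91]$, so both slots are in the first two epochs of the cycle.

We count the choices. Put $W=me^{-\Lambda}/Q$, which tends to infinity. Ignoring earlier bookings, there are at least $0.4m/Q$ first slots, each with at least $W/4$ partners. Any slot belongs to at most $4W$ of these ordered pairs. At most $4(m/\Lambda+1)\le m/(100Q)$ slots in the two epochs are already booked, and at most $m/Q$ pairs repeat a slot. At least $0.05\,mW/Q$ ordered pairs remain. So the number of unordered pairs available is at least
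$$\frac{m^2e^{-\Lambda}}{40Q^2}.\tag{7}$$

A worker is hit at most $\ell^6+\Lambda^2+2$ times in a cycle. By (6), the total error made in replacing its steps by their nominal values is $o(e^{-\Lambda})\mu_0$, since $e^{-\Lambda}\ge m^{-1/4}$. Apart from the preliminary hits of a new worker, its value throughout the cycle is therefore
$$\mu_0\Big({\sum}'e^{-\sigma}+\theta e^{-\Lambda}\Big),\qquad0.6\le\theta\le0.9,\tag{8}$$
where the sum is over its slots still to come in this cycle. In particular the value is positive and $O(\Lambda\mu)$, and the next cycle begins with $b\in[\frac12,1]$.

### A.3. STARTING UP

No choices are counted in this stage, and we keep $a\ge0$.

*The prefix.* We first make 20 coordinates at most $e^{-30}\mu$. If there are fewer than 20 such coordinates, the twentieth smallest lies in $(e^{-30}\mu,\ m\mu/(m-19)]$. Take greedy steps until it is at least $t$, which needs at most $31m$ slots, and then hit it. This leaves it at $O(\delta)\mu$.

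At most 20 repetitions suffice, since a coordinate of size $O(\delta)\mu$ stays below $e^{-30}\mu$ for $O(m)$ slots. By Lemma 2.2, all coordinates are $O(\mu)$ during this prefix.

*Recruitment.* The epochs now begin. Every slot not used by a worker hits a largest pool coordinate. Denote the largest pool value by $A$; it never increases.

By (8), a worker is at most $2.1\mu$ in the first two epochs of its cycle, and at most $e^{\sigma-\Lambda}\mu$ afterwards. So $\nu$ workers have total at most $6(\nu/\Lambda+1)\mu$. It follows that the pool has total $(1-o(1))d$. Each new worker therefore has $b\ge\frac12$, as required.

We claim that $A\ge t$ at every pool slot, so that $a\ge0$ is preserved. If not, only workers in the first two epochs of a cycle exceed $t$. Then $E\le3(\nu/\Lambda+1)t$, and Lemma 2.1(iii) gives
$$D\le(6\nu/\Lambda+7)t.$$
If $\nu\ge20$, at least $\nu-3(\nu/\Lambda+1)$ workers are below $t/2$, which contradicts this bound. If $\nu<20$, the 20 small coordinates from the prefix are still below $t/2$. Then $D\ge10t$, again a contradiction.

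To verify (5), call a pool coordinate *low* if it is below $A/\ell^3$. By Lemma 2.2, a low coordinate of the root has $\xi_k+(1-\bar\xi)\le3/\ell^3$. If there is one, then $\sum(1-\xi_j)\le3m/\ell^3$, and each low coordinate contributes at least $\frac12$ to this sum. So the root has $O(m/\ell^3)$ low coordinates.

Later, a coordinate can become low only by being hit. Apart from 20 hits in the prefix, this requires $A-t<A/\ell^3$, and so $A\le(1+O(\ell^{-3}))\mu$. The workers have total at most $(\nu+O(1))\mu$. At such a moment, therefore, the sum of $A-a_k$ over the pool is $O(m\mu/\ell^3)$. Each low coordinate contributes at least $\mu/2$ to it.

Hence the number of low coordinates is always $O(m/\ell^3)$, and so at most $R/2$. The pool has at least $R$ members, so $A\le2\ell^3d/R=O(\ell^5\mu)$. This proves (5) during the start-up.

*Settling.* When recruitment ends, continue with the same rules. Now $A\ge d/(2R)$, so $t=o(A)$, and a pool coordinate which is hit remains at least $(1-o(1))A$ from then on. Since $A\to0$, every non-zero pool coordinate is eventually hit.

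During the next full epoch these coordinates agree to within a factor $1+o(1)$, while their total falls by a factor $e+o(1)$. So each is hit in that epoch. The smallest was the largest when it was last hit. Their *spread*, the largest minus the smallest, is thus at most the first step of the epoch, and so at most $3\mu$ at its end.

Remove the zero coordinates from the pool, and never hit them again. They were low, so the pool retains $P\in[R/2,R]$ members.

### A.4. THE MAIN STAGE

Fix $L$. Choose a timetable which assigns every ordinary slot in $L$ consecutive epochs, beginning $\Lambda$ epochs from now. No cycle already begun is affected. Filling these slots one at a time, each can be given to any of at least
$$m-R-J(m/\Lambda+1)-m/\Lambda=m\big(1-O(\log\ell/\ell)\big)\tag{9}$$
workers.

In every epoch the pool receives all slots not used by workers. Their number $U$ is known at the start of the epoch, and $U\ge m/(2Q)\ge21P$. Use the first of them for $\lfloor U/P\rfloor-20$ *rounds*. In a round each pool coordinate is hit once, in any of $P!$ orders. In the remaining slots, between $20P$ and $21P$ of them, hit a largest pool coordinate.

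Suppose that the spread is at most $3\mu_0$ at the start of the epoch. A round increases it by at most the difference between the round's first and last steps. Steps do not increase, so these differences sum to at most the first step of the epoch. The spread after the rounds is therefore at most $5\mu_0$, and it is $O(\mu_0)$ throughout the epoch.

The final slots remove at least $20P\mu_0/3>5P\mu_0$ from the pool, so they lower its minimum. The new minimum was the largest pool coordinate when it was last hit. Hence the spread is again at most $3\mu$ at the end of the epoch.

The workers are $O(\Lambda\mu)$, so the pool total is $O(\Lambda m\mu)$ in absolute value. With the bound on the spread, each pool coordinate is $O(\Lambda\ell^2\mu)$. This proves (5).

### A.5. THE COUNT

End the words one epoch after the timetable ends. They are live, and their depth is at least $C\exp(-(1+O(\delta))L)$, where $C>0$ depends on the problem but not on $L$.

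Different timetables, bookings or orders of rounds give different words. A tree of choices has at least as many leaves as the least product of the numbers of options along a branch. We bound the logarithm of this product, using only the choices made for the $L$ timetable epochs.

- Each ordinary slot contributes $\ell-O(\log\ell/\ell)$, by (9).
- Each cycle begun contributes $2\ell-\Lambda-O(\log\ell)$, by (7). There are $(m-R)L/\Lambda+O(m)$ such cycles, and each books two slots.
- Each slot in a round contributes $\log(P/e)=\ell-O(\log\ell)$. There are $O(Lm/\ell)$ such slots.

These account for all but $21RL+O(m)$ of the $Lm$ slots. The logarithm of the number of words is therefore at least
$$Lm\big(\ell-1-O(\log\ell/\ell)\big)-O(m\ell).$$
Let $L\to\infty$. By Lemma 2.3, every problem has exponent at least
$$\frac{m\big(\ell-1-O(\log\ell/\ell)\big)}{1+O(\delta)}=n\log n-n-O\Big(\frac{n\log\log n}{\log n}\Big).\qquad∎$$

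## References

1. Bachoc, F., Cesari, T. and Gerchinovitz, S. (2021), Instance-Dependent Bounds for Zeroth-Order Lipschitz Optimization with Error Certificates, *Advances in Neural Information Processing Systems* **34**.
2. Baritompa, W. (1990), A Dual View of Multidimensional Bisection – Extensions and Implementation, Research Report, University of Canterbury.
3. Bouttier, C., Cesari, T., Ducoffe, M. and Gerchinovitz, S. (2020), Regret Analysis of the Piyavskii–Shubert Algorithm for Global Lipschitz Optimization, arXiv:2002.02390.
4. Boyd, D. W. (1977), Small Salem Numbers, *Duke Mathematical Journal* **44**, 315–328.
5. Feng, D.-J. and Sidorov, N. (2011), Growth Rate for Beta-Expansions, *Monatshefte für Mathematik* **162**, 41–60.
6. Garsia, A. M. (1962), Arithmetic Properties of Bernoulli Convolutions, *Transactions of the American Mathematical Society* **102**, 409–432.
7. G.-Tóth, B., Hendrix, E. M. T., Casado, L. G. and García, I. (2016), On Refinement of the Unit Simplex Using Regular Simplices, *Journal of Global Optimization* **64**, 305–323.
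8. Nguyen, K. D. (2026), Algebraic Numbers and Fourier Analysis: Salem's Third Problem, arXiv:2604.18875.
9. Sidorov, N. (2007), Combinatorics of Linear Iterated Function Systems with Overlaps, *Nonlinearity* **20**, 1299–1312.
10. Wood, G. R. (1991), Multidimensional Bisection and Global Optimisation, *Computers and Mathematics with Applications* **21**, 161–172.
11. Wood, G. R. (1992), The Bisection Method in Higher Dimensions, *Mathematical Programming* **55**, 319–337.
12. Zhang Baoping, Wood, G. R. and Baritompa, W. P. (1993), Multidimensional Bisection: The Performance and the Context, *Journal of Global Optimization* **3**, 337–358.
13. Zhao, R. (2026), The Instance-Dependent Price of Certified Lipschitz Optimization, arXiv:2612.00986.
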